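# The Cost of Structural Stabilizability in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An undirected network is structurally stabilizable if some choice of symmetric weights makes it stabilizable. In this paper, we ask how expensive stabilization remains under the best such choice. We consider continuous-time systems with $n$ states, $m$ inputs and $\|[A,B]\|\le1$, and we measure the worst-case linear-quadratic cost with unit cost weights. First, we show that a large budget $\gamma$ lets each input add at most $(1+o(1))\ln^2\gamma/(2\pi^2)$ stabilizable dimensions, and that some networks attain this bound. Second, we prove that every structurally stabilizable, loop-free, bipartite network with one input has optimal cost $\Theta(e^{\pi\sqrt n})$, whatever its topology. For such networks with several inputs, an isoperimetric ratio determines the exponent up to a factor $O(\sqrt{1+\ln m})$. This also bounds the damage done by actuator attacks that preserve stabilizability. Finally, we prove that every structurally stabilizable undirected network admits weights of cost $e^{O(\sqrt n)}$.

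## I. Introduction

Structural analysis certifies properties of a networked system from its graph alone. For undirected networks, Li, Chen, Pequito, Pappas and Preciado [1] characterized the patterns that admit a stabilizable realization. They also bounded the largest dimension of the stabilizable subspace, and used it as the objective of actuator attack and recovery problems. These results assert that suitable weights exist. It is natural to ask whether the weights can also be chosen to make stabilization affordable.

Lower bounds on control effort are known for a given discrete-time system. The control energy is exponentially large when many eigenvalues lie in a disc of radius below one [2]. The same holds for the feedback cost when many lie outside a disc of radius above one [3]. Olshevsky [4] removed the spectral gap for Hermitian matrices by restricting the horizon. These results do not settle the structural question, where the horizon is infinite and the designer may move eigenvalues arbitrarily close to the stability boundary. Indeed, the best achievable cost turns out to be subexponential.

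This paper makes four contributions. First, we bound the dimension that can be stabilized within a given budget. This shows that Theorems 1 and 2 of [1] have no polynomial-cost version. Second, we determine the optimal cost of every structurally stabilizable, loop-free, bipartite network with one input, up to a factor of six. Third, for such networks with several inputs, we relate the cost to an isoperimetric ratio and bound the effect of disabling actuators. Fourth, we show that the conditions of [1] always guarantee cost $e^{O(\sqrt n)}$. Hence, $\sqrt n$ is the exact order of the worst-case exponent.

We borrow two ideas. One is that a rational function maps a low-rank matrix update to a low-rank update [5]. This was used to approximate updates of matrix functions in [6]; see also [7] for square-root updates, with bounds that depend on a condition number. The other is the recursive reconstruction of a weighted tree from spectral data, due to Duarte [8] and adapted to a zero-diagonal setting in [9]. The main new difficulty comes from networks in which no matching covers the states. Their uncontrollable zero modes must be damped through loops and odd cycles that may be far away.

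Section II states the problems, and Section III collects known results. Section IV gives the lower bound, and Section V gives the weight designs. Examples and conclusions follow in Sections VI and VII. The Appendix contains the proofs.

## II. Problem Formulations

Consider the system
$$\dot x=Ax+Bu,\qquad A=A^\top\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},\quad m\ge1 .$$
A *structural pair* $(\bar A,\bar B)$ marks each entry as a fixed zero or a free parameter $\star$. A *realization* assigns real values, possibly zero, to the parameters while keeping $A$ symmetric.

As in [1], $\text{m-dim}(\bar A,\bar B)$ is the largest dimension of the stabilizable subspace of a realization. The pair is *structurally stabilizable* if this number is $n$. In particular, $\text{m-dim}(\bar A,0)$ is the largest number of negative eigenvalues of a realization of $\bar A$.

**Definition 1 (Stabilization Cost).** For a pair $(A,B)$ and an initial state $x_0$, let
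$$J(x_0)=\inf_u\int_0^\infty\big(\|x\|^2+\|u\|^2\big)\,dt,\qquad \Gamma(A,B)=\sup_{\|x_0\|=1}J(x_0).$$
The pair is *normalized* if $\|[A,B]\|\le1$ in the spectral norm. The *optimal cost* $\Gamma^*(\bar A,\bar B)$ is the infimum of $\Gamma(A,B)$ over normalized realizations.

**Definition 2 (Affordable Dimension).** For $\gamma>0$, let $\text{m-dim}_\gamma(\bar A,\bar B)$ be the largest dimension, over normalized realizations, of a subspace on which $J(x_0)\le\gamma\|x_0\|^2$.

**Remark 1.** Some normalization is necessary, since multiplying $(A,B)$ by $t$ divides $J$ by $t$. Bounding each entry by one instead changes $\Gamma^*$ by at most a factor equal to the largest number of $\star$-entries in a row or column of $[\bar A,\bar B]$.

**Problem 1.** How much of $\text{m-dim}(\bar A,\bar B)$ is available within a budget $\gamma$?

**Problem 2.** Given a structurally stabilizable pair, estimate $\Gamma^*$ from its graph.

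**Problem 3.** By how much can disabling $k$ inputs raise $\Gamma^*$, if the pair remains structurally stabilizable?

## III. Preliminaries

### A. Structural System Theory and Graph Theory

Let $\mathcal G$ be the undirected graph on the states $\mathcal X$ and the inputs $\mathcal U$ whose edges and loops are given by the $\star$-entries. For $\mathcal S\subseteq\mathcal X$, let $\mathcal N(\mathcal S)$ be the set of states and inputs adjacent to a vertex of $\mathcal S$. A state is *reachable* if a path joins it to an input.

We call the pair *bipartite* if the subgraph on $\mathcal X$ has no loops and no odd cycles. Inputs may touch both sides. We write $\alpha$ for the largest number of pairwise nonadjacent states without loops. By interlacing, $\text{m-dim}(\bar A,0)\le n-\alpha$.

**Fact 1 ([1, Theorem 1]).** A pair is structurally stabilizable if and only if every unreachable state has a loop and $|\mathcal N(\mathcal S)|\ge|\mathcal S|$ for every set $\mathcal S$ of reachable states.

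Consider next a digraph with $m$ sinks and nonnegative vertex demands, and a flow that routes all demand to the sinks. The *congestion* of the flow is the largest amount passing through a vertex, including its own demand. The flow is *confluent* if each vertex uses at most one outgoing arc.

**Fact 2 ([10]).** If there is a flow of congestion $Q$, then there is a confluent flow of congestion at most $(1+\ln m)Q$.

### B. Rational Approximation

Let $E_d$ be the least uniform error in approximating $\sqrt x$ on $[0,1]$ by a real rational function whose numerator and denominator have degree at most $d$. Stahl [11] proved that $E_d\sim8e^{-\pi\sqrt{2d}}$. For $t>0$, define the nondecreasing function
$$\Lambda(t)=\frac1{E_{\lceil t/2\rceil-1}}\ge 2,\qquad\text{so that}\quad\Lambda(t)\sim\tfrac18e^{\pi\sqrt t}\quad(t\to\infty).\tag{1}$$

We use three further classical results.

- *Alternation* [12]. A best approximant exists. If it is nonzero and has degree $e\le d$ in lowest terms, its error takes the values $\pm E_d$ alternately at no fewer than $d+e+2$ points.
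- *Foster's theorem* [13]. An odd real rational function that vanishes at infinity and has positive real part for $\operatorname{Re}t>0$ has the form $c_0/t+\sum_jc_jt/(t^2+s_j)$, with $c_j\ge0$ and $s_j>0$.
- *Square roots* [14]. The matrix square root is operator monotone, and $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$ for $P,Q\succeq0$.

We write $|A|=(A^2)^{1/2}$.

## IV. Analysis of the Stabilization Cost

### A. Algebraic Characterization

For symmetric $A$, the Riccati equation has a well-known explicit solution. We need a version that also covers unstabilizable pairs. Let
$$\Delta(A,B)=(A^2+BB^\top)^{1/2}-A\ \succeq\ |A|-A\ \succeq\ 0.\tag{2}$$

**Lemma 1.** The stabilizable subspace is the range of $\Delta$. On it, $J(x_0)=x_0^\top\Delta^{-1}x_0$, and outside it $J=\infty$. Hence $\Gamma(A,B)=1/\lambda_{\min}(\Delta)$. Moreover, the largest dimension of a subspace on which $J(x_0)\le\gamma\|x_0\|^2$ is the number of eigenvalues of $\Delta$ that are at least $1/\gamma$.

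Thus $\Gamma^*$ is finite exactly for structurally stabilizable pairs, and $\text{m-dim}_\gamma=\text{m-dim}$ for all large $\gamma$.

A subnetwork is no harder to stabilize when its neighbors are treated as inputs.

**Lemma 2.** Let $(A,B)$ be normalized and $\emptyset\ne\mathcal S\subseteq\mathcal X$. Then $(A_{\mathcal S\mathcal S},[A_{\mathcal S\mathcal S^c},B_{\mathcal S}])$ is normalized and has cost at most $\Gamma(A,B)$.

To *promote* an input means to turn it into a loop-free state with the same edges, and to attach a new input to that state alone. Applying Lemma 2 to the original states shows that promotion cannot decrease $\Gamma^*$. We may therefore promote inputs when proving upper bounds.

The next lemma connects (2) with rational approximation. Its first part follows the rank argument of [5], [6].

**Lemma 3.** Let $d\ge0$.

1. If $0\preceq H\preceq H'\preceq I$ and $\operatorname{rank}(H'-H)\le m$, then $H'^{1/2}-H^{1/2}\preceq2E_dI+R$ for a symmetric $R$ of rank at most $md$.
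2. There exist a diagonal $H\succeq0$ of size $d+1$ with distinct diagonal entries, and a vector $\beta$ with no zero entry, such that $H'=H+\beta\beta^\top\preceq I$ and $H'^{1/2}-H^{1/2}\succeq2E_dI$.

### B. Maximum Affordable Dimension

Let $d(\gamma)$ be the least $d\ge0$ with $2\gamma E_d<1$. By Stahl's theorem, $d(\gamma)\sim\ln^2\gamma/(2\pi^2)$ as $\gamma\to\infty$. The following result addresses Problem 1.

**Theorem 1.** For every structural pair and every $\gamma>0$,
$$\text{m-dim}_\gamma(\bar A,\bar B)\le\min\{n,\ \text{m-dim}(\bar A,0)+m\,d(\gamma)\}.\tag{3}$$
For every even $n$ and every $m$, some structurally stabilizable pair attains equality for all $\gamma\ge1$. Moreover, every pair with $\alpha\ge1$ satisfies
$$\Gamma^*(\bar A,\bar B)\ge\tfrac12\Lambda(2\alpha/m).\tag{4}$$

**Remark 2.** In [1, Theorem 2], the reachable part contributes its full term rank, and the independent-set bound is applied only to the unreachable part. At polynomial cost, that bound applies to the whole network, up to a correction of $O(m\ln^2n)$. Polynomial-cost stabilization therefore requires $m=\Omega(\alpha/\ln^2n)$ inputs.

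## V. Weight Design and Actuator Attacks

### A. Bipartite Networks

We first show that the shape of a tree with a covering matching is no obstacle.

**Lemma 4.** Let $T$ be a tree whose vertices are one input and $N\ge1$ states. Suppose that a matching of $T$ covers all the states. Then some normalized pair $(A,b)$ supported on the edges of $T$ has $\Gamma(A,b)\le3\Lambda(N)$. If $N$ is even, we may also require positive edge weights and $|A|\succeq I/(3\Lambda(N))$.

When every state is reachable, define the *isoperimetric ratio*
$$\kappa=\max_{\emptyset\ne\mathcal S\subseteq\mathcal X}\frac{|\mathcal S|}{|\mathcal N(\mathcal S)\setminus\mathcal S|}.$$
Fact 1 counts all neighbors of a set. The cost is governed by the neighbors outside it.

**Theorem 2.** Let $(\bar A,\bar B)$ be bipartite and structurally stabilizable.

1. If $m=1$, then
$$\tfrac12\Lambda(n)\le\Gamma^*\le3\Lambda(n).$$
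In particular, $\Gamma^*=\Theta(e^{\pi\sqrt n})$, with absolute constants.
2. For every $m$,
$$\tfrac12\Lambda(\kappa)\le\Gamma^*\le3\Lambda\big((2\kappa+2)(1+\ln m)\big).$$

An attack that preserves structural stabilizability leaves the objective of [1] unchanged. Theorem 2 bounds its effect on the cost, which addresses Problem 3 for bipartite pairs.

**Corollary 1.** Suppose that a bipartite pair remains structurally stabilizable after $k$ inputs are removed. Let $\Gamma^*$ and $\Gamma^*_{\rm att}$ be its optimal costs before and after the removal. Then, for an absolute constant $C$,
$$\ln\Gamma^*_{\rm att}\le C\sqrt{(k+1)(1+\ln m)}\,(1+\ln\Gamma^*).$$
For every $k$, there are such pairs with $\Gamma^*\to\infty$ and $\ln\Gamma^*_{\rm att}/\ln\Gamma^*\to\sqrt{k+1}$.

### B. General Networks

In general, Fact 1 yields a cover of the reachable states that may include loops and odd cycles. A spanning tree may then have zero modes that no choice of tree weights can control. These modes must be damped through the omitted edges.

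The amplitude of a zero mode at a distant vertex is a product of up to order $n$ weight ratios, so it could be exponentially small. The next lemma rules this out for trees of low cost, with a bound that does not depend on the depth.

**Lemma 5.** Let $(A,b)$ be a normalized pair with positive weights on the edges of a tree rooted at the input $u$, and zeros elsewhere. Suppose that $\Delta(A,b)\succeq\tau I$ and $|A|\succeq\tau I$, where $0<\tau\le1$. Define $h_u=1$, and define the other $h_v$ so that each edge $\{s,v\}$ has weight $h_sh_v$. Then $\tau^3\le h_v\le\tau^{-2}$ for every $v$.

This leads to a quantitative version of Fact 1.

**Theorem 3.** Every structurally stabilizable pair with $n$ states satisfies
$$\Gamma^*\le2\max\{3\Lambda(2n),\,2n,\,10\}^{34}=e^{O(\sqrt n)}.$$
Consequently, the largest value of $\ln\Gamma^*$ over such pairs is $\Theta(\sqrt n)$.

We have not optimized the exponent $34$.

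## VI. Illustrative Examples

### A. Grids and Combs

Consider a loop-free grid with $m$ rows of length $q$, and one input at the start of each row. Taking $\mathcal S=\mathcal X$ gives $\kappa\ge q$, and Lemma 4 applies to each row. Hence $\frac12\Lambda(q)\le\Gamma^*\le3\Lambda(q)$ for every $m$. The edges between rows reduce the optimal cost by at most a factor of six.

Next, take a path $x_1,\dots,x_{2q}$ with an input at $x_1$. Attach a leaf to each odd-indexed vertex and a loop to each even-indexed vertex. This pair satisfies Fact 1, but no matching covers its states. The leaves give $\alpha\ge q$, so (4) and Theorem 3 yield $\Gamma^*=e^{\Theta(\sqrt q)}$.

### B. The Role of Symmetry

By Theorem 2, a loop-free path driven at one end costs $\Theta(e^{\pi\sqrt n})$. The same pattern has polynomial cost if symmetry is dropped.

Take $A_{j,j+1}=-A_{j+1,j}=1/4$, $b=e_1/2$ and $u=-b^\top x$. Then $\frac d{dt}\|x\|^2=-2u^2$. A unit initial state therefore gives $\|x\|\le1$ and $\int u^2\le1/2$.

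The eigenvalues $\frac i2\cos\frac{j\pi}{n+1}$ of $A$ have gaps $\Omega(n^{-2})$. In an orthonormal eigenbasis, $|b_j|^2=\Omega(n^{-3})$. Put $v_j=1/(2\bar b_j)$ in that basis, so that $bv^*+vb^*-I$ has zero diagonal. Dividing its entries by the eigenvalue differences gives a Hermitian $P$ with
$$A^*P+PA=bv^*+vb^*-I,\qquad\|v\|,\|P\|\le n^{O(1)}.$$
Integrating $\frac d{dt}x^*Px$ shows that $y=\int_0^t\|x\|^2$ satisfies $y\le2\|P\|+2(\|v\|+\|P\|)\sqrt y$ for all $t$. The cost is thus $n^{O(1)}$.

## VII. Conclusion

We studied how far the structural stabilizability results of [1] can be made quantitative. Their conditions always guarantee normalized weights of cost $e^{O(\sqrt n)}$. Every single-input bipartite network that satisfies them has optimal cost $\Theta(e^{\pi\sqrt n})$.

Two gaps remain. We have not shown that the constant $\pi$ suffices for networks that need loops or odd cycles. We also do not know whether the factor $1+\ln m$ in Theorem 2 can be removed.

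## Appendix

**Proof of Lemma 1.** Squaring $A+\Delta$ gives
$$A\Delta+\Delta A+\Delta^2=BB^\top.\tag{5}$$
If $\Delta v=0$, then (5) gives first $B^\top v=0$ and then $\Delta Av=0$. So the kernel and range of $\Delta$ are $A$-invariant, and the range contains that of $B$. On the kernel, $A=A+\Delta\succeq0$. The kernel component of $x$ is therefore unaffected by $u$ and never decreases in norm.

On the range, put $P=\Delta^{-1}$. By (5), $PA+AP+I=PBB^\top P$, and hence
$$\tfrac d{dt}\,x^\top Px+\|x\|^2+\|u\|^2=\|u+B^\top Px\|^2 .$$
The feedback $u=-B^\top Px$ thus has cost at most $x_0^\top Px_0$. Any input of finite cost has $x,\dot x\in L^2$, so $x\to0$ and its cost is at least $x_0^\top Px_0$. The last assertion follows from the Courant–Fischer theorem. ∎

**Proof of Lemma 2.** The new matrices consist of rows of $[A,B]$, with columns permuted, so they are normalized. Extend an initial state on $\mathcal S$ by zeros, and take any trajectory $(x,u)$ of the full system. Then $x_{\mathcal S}$ is a trajectory of the new system with input $(x_{\mathcal S^c},u)$, and it has the same cost. ∎

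**Proof of Lemma 3.** Let $r=f/g$ be a best approximant in lowest terms, with $g$ monic, and let $e$ be its degree. It is nonzero, since $E_d\le1/2$.

By alternation, the polynomial $tg(t^2)-f(t^2)$ has at least $d+e+1$ positive roots. Its degree is at most $2e+1$. Thus $e=d$, and
$$tg(t^2)\mp f(t^2)=\prod_{j=1}^{2d+1}(t\mp t_j),\qquad t_j>0.$$
Consequently, $r(t^2)/t=(1-\theta)/(1+\theta)$, where $\theta=\prod_j(t-t_j)/(t+t_j)$. We have $|\theta|<1$ for $\operatorname{Re}t>0$, so Foster's theorem gives
$$r(x)=c_0+\sum_{j=1}^dc_j\frac x{x+s_j},\qquad c_j\ge0,\quad s_j>0.$$
For $0\preceq H\preceq H'$, it follows that
$$R:=r(H')-r(H)=\sum_{j=1}^dc_js_j\big[(H+s_jI)^{-1}-(H'+s_jI)^{-1}\big]\succeq0 .$$
Each summand has rank at most $\operatorname{rank}(H'-H)$. Since $|\sqrt x-r(x)|\le E_d$ on $[0,1]$, part 1 follows.

For part 2, let $\xi_1<\dots<\xi_{2d+2}$ be alternation points. All $2d+1$ positive zeros of $\sqrt x-r(x)$ lie between them, and this function is positive for large $x$. Hence $\sqrt{\xi_i}-r(\xi_i)=(-1)^iE_d$.

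Put $H=\operatorname{diag}(\xi_1,\xi_3,\dots,\xi_{2d+1})$, and define $\beta$ by
$$\prod_i\frac{z-\xi_{2i}}{z-\xi_{2i-1}}=1-\sum_i\frac{\beta_i^2}{z-\xi_{2i-1}}.$$
Interlacing makes each $\beta_i^2$ positive. The right side equals $\det(zI-H')/\det(zI-H)$, so the eigenvalues of $H'$ are the $\xi_{2i}\le1$. Therefore $H^{1/2}=r(H)-E_dI$ and $H'^{1/2}=r(H')+E_dI$. Their difference is $2E_dI+R\succeq2E_dI$. ∎

**Proof of Theorem 1.** Let $(A,B)$ be normalized and $d=d(\gamma)$. Apply Lemma 3 with $H=A^2$ and $H'=A^2+BB^\top$. This gives
$$\Delta\preceq2E_dI+R+(|A|-A).$$
The last two terms have total rank at most $md+\text{m-dim}(\bar A,0)$. Since $2E_d<1/\gamma$, Lemma 1 gives (3).

For (4), take $d=\lceil\alpha/m\rceil-1$, so that $md<\alpha$. Then (3) gives $\text{m-dim}_\gamma<n$ whenever $\gamma<1/(2E_d)$.

For equality, let $\bar B$ be full, and let $\bar A$ be a direct sum of $n/2$ blocks $\left[\begin{smallmatrix}\star&\star\\\star&0\end{smallmatrix}\right]$. Then $\text{m-dim}(\bar A,0)=n/2$. For any $\lambda\in[0,1]$, the block $\left[\begin{smallmatrix}\lambda-1&\sqrt\lambda\\\sqrt\lambda&0\end{smallmatrix}\right]$ has eigenvalues $\lambda$ and $-1$.

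Divide $\min\{n/2,\,m\,d(\gamma)\}$ of the blocks into at most $m$ groups, each of size at most $d(\gamma)$. For a group of size $j$, take $(H,\beta)$ from Lemma 3 with $d=j-1$. Choose the values $\lambda$ in the group to be the diagonal entries of $H^{1/2}$. Give the group its own input, with coordinates $\beta$ along the corresponding eigenvectors. Use $\lambda=0$ in the other blocks, and set unused inputs to zero.

This pair is normalized. We have $\Delta=2I$ on the eigenspace of $-1$, and $\Delta\succeq2E_{j-1}I\succeq I/\gamma$ on the span of each group's $\lambda$-eigenvectors. This proves equality in (3). Taking $\gamma$ large shows that the pattern is structurally stabilizable. ∎

**Proof of Lemma 4.** If $N$ is odd, the matching covers the input, and we promote it. Since $\Lambda(N+1)=\Lambda(N)$ for odd $N$, it suffices to treat $N=2p$.

*Step 1: a model with symmetric spectrum.* Take $H,\beta,H'$ from Lemma 3 with $d=p-1$. Write $E=E_{p-1}$ and $M=(H+E^2I)^{1/2}$, and set
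$$A_*=\begin{bmatrix}0&M\\M&0\end{bmatrix},\qquad b_*=\begin{bmatrix}\beta\\0\end{bmatrix}.$$
The quadratic form of $\Delta(A_*,b_*)$ at $(\xi,\zeta)$ is
$$\xi^\top\big[(H'+E^2I)^{1/2}-M\big]\xi+(\xi-\zeta)^\top M(\xi-\zeta).$$
The bracket is at least $H'^{1/2}-H^{1/2}-EI\succeq EI$, and $M\succeq EI$. The form is therefore at least $\frac{3-\sqrt5}2E(\|\xi\|^2+\|\zeta\|^2)$.

Also, $\|[A_*,b_*]\|^2\le1+E^2\le5/4$. After division by $\sqrt5/2$, the model is normalized, and both $\Delta$ and $|A_*|$ are at least $(E/3)I$. Its transfer function $b_*^\top(zI-A_*)^{-1}b_*$ equals
$$G_\nu(z):=\int\frac{d\nu(t)}{z-t}$$
for a positive measure $\nu$ that is symmetric about zero and has exactly $2p$ atoms.

*Step 2: realization on a tree.* Following [8], [9], we prove a claim by induction on $|T|$. Let $T$ be a rooted tree with a matching that covers all non-root vertices, and regard the root as the input. Let $\nu$ be a positive symmetric measure with $|T|-1$ atoms. We claim that some positive edge weights give $b^\top(zI-A)^{-1}b=G_\nu(z)$.

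The case $|T|=1$ is trivial. Otherwise, consider the subtrees $T_v$ at the children $v$ of the root. All have even size, except the subtree of the root's partner, if the root is matched. The root is matched exactly when $|T|-1$ is odd, that is, when $\nu$ has an atom at zero.

We can therefore distribute the atoms so that $\nu=\sum_v\nu_v$, where $\nu_v$ is symmetric and has $|T_v|$ atoms. Give the edge to $v$ the weight $b_v=\nu_v(\mathbb R)^{1/2}$. The function $G_{\nu_v}$ is odd and strictly decreasing between its poles. Hence
$$b_v^2/G_{\nu_v}(z)=z-G_{\nu'_v}(z),$$
where $\nu'_v$ is positive and symmetric, with $|T_v|-1$ atoms.

By induction, realize $\nu'_v$ on $T_v$ with root $v$. By the Schur complement formula, $T_v$ then contributes $b_v^2/(z-G_{\nu'_v})=G_{\nu_v}$ to the transfer function. This proves the claim.

Apply the claim to the measure of Step 1. The tree and the model have dimension $2p$ and the same measure with $2p$ atoms. They thus have the same simple eigenvalues and, up to sign, the same input coordinates in an eigenbasis. So they are orthogonally equivalent, and all bounds carry over. ∎

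**Proof of Theorem 2.** For the lower bounds, restrict to a set $\mathcal S$ by Lemma 2. The resulting pair has at most $|\mathcal N(\mathcal S)\setminus\mathcal S|$ nonzero input columns, and it has $\alpha\ge|\mathcal S|/2$. By (4), $\Gamma^*\ge\frac12\Lambda(\kappa)$. If $m=1$, the choice $\mathcal S=\mathcal X$ gives $\kappa=n$.

For the upper bounds, Fact 1 shows that all states are reachable. By Hall's theorem, we can assign distinct neighbors $\varphi(x)$ to the states $x$. The arcs $\varphi(x)\to x$ form disjoint cycles of states and paths starting at inputs. The cycles are even, so $\mathcal G$ has a matching that covers all states. Call the matching edges and the unmatched inputs *cells*.

If $m=1$, then $\mathcal G$ is connected. Extend the matching to a spanning tree and apply Lemma 4.

In general, contract each cell, and give it a demand equal to its number of states. The $m$ cells that contain inputs are the sinks. Every other cell has arcs to all adjacent cells.

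Let $Y$ be any set of cells. Let $\mathcal S$ consist of the states in those cells outside $Y$ from which every path to a sink meets $Y$. Then $\mathcal N(\mathcal S)\setminus\mathcal S$ lies in the cells of $Y$, so $|\mathcal S|\le2\kappa|Y|$. The demand cut off by $Y$, including its own, is thus at most $(2\kappa+2)|Y|$. By the max-flow min-cut theorem, there is a flow of congestion at most $2\kappa+2$.

Fact 2 now partitions the cells into trees, each with one sink and at most $(2\kappa+2)(1+\ln m)$ states. Expand the cells, and apply Lemma 4 to each tree that contains a state. Set all other weights to zero. The resulting direct sum is normalized, and its cost is the largest cost of a summand. ∎

**Proof of Corollary 1.** Suppose a nonempty set of states has $\rho$ outside neighbors before the attack. Afterwards it has at least $\max\{1,\rho-k\}\ge\rho/(k+1)$, since all states remain reachable. So $\kappa$ grows by at most a factor of $k+1$. The inequality follows from Theorem 2 and (1).

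For the example, take a path made of $k+1$ segments with $2q$ states each, and place an input at the start of each segment. By (4) and Lemma 4, $\Gamma^*=\Theta(e^{\pi\sqrt{2q}})$. If only the first input is kept, Theorem 2 gives $\Gamma^*_{\rm att}=\Theta(e^{\pi\sqrt{2q(k+1)}})$. Let $q\to\infty$. ∎

**Proof of Lemma 5.** Let $x(\omega)=(i\omega I-A)^{-1}b$ and $W=\frac1{2\pi}\int_{\mathbb R}x(\omega)x(\omega)^*d\omega$.

*Step 1: each state responds at some frequency.* In an eigenbasis of $A$, we have $W_{jl}=b_jb_l/|\lambda_j+\lambda_l|$ if $\lambda_j\lambda_l>0$, and $W_{jl}=0$ otherwise. Let the subscript $+$ denote compression to the positive spectral subspace of $A$. By (5),
$$A_+(W_+-\Delta_+)+(W_+-\Delta_+)A_+=(\Delta^2)_+\succeq0 .$$
Since $A_+\succ0$, this gives $W_+\succeq\Delta_+\succeq\tau I$.

Let $\Sigma$ be diagonal, with entries $+1$ at odd depth and $-1$ at even depth. Then $\Sigma A\Sigma=-A$ and $\Sigma b=b$, so $\Sigma x(\omega)=-x(-\omega)$. Thus $\Sigma$ commutes with $W$ and exchanges the two spectral subspaces. It follows that $W\succeq\tau I$.

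In particular, $\int_0^\infty|x_v|^2d\omega\ge\pi\tau$ for each state $v$. Since $|x_v(\omega)|\le1/\omega$, the range $\omega>1/\tau$ contributes at most $\tau$. Hence $|x_v(\omega)|\ge\tau$ for some $\omega\in(0,1/\tau]$.

*Step 2: a monotonicity property.* Fix $\omega>0$ and put $x_u=1$. Let $a_{sv}$ denote the edge weights, and let $A_v$ be the block of $A$ on the subtree at $v$. By Schur complements, $e_v^\top(i\omega I-A_v)^{-1}e_v=-ig_v$, where $g_v>0$ and
$$1/g_v=\omega+\sum_{w\text{ child of }v}a_{vw}^2g_w .$$
If $s$ is the parent of $v$, then $|x_v|=a_{sv}g_v|x_s|$. For a child $w$ of $v$, we have $a_{vw}^2g_vg_w\le1$. Therefore
$$|x_w|=a_{sv}a_{vw}g_vg_w|x_s|\le\frac{a_{sv}}{a_{vw}}|x_s|=\frac{h_s}{h_w}|x_s| .$$
So $h_v|x_v|$ does not increase from a vertex to its grandchildren. It equals $1$ at $u$. At the children of $u$ it is at most $1/\tau$, because $h_v=b_v\le1$ and $\|x\|\le1/\tau$. Hence $h_v|x_v(\omega)|\le1/\tau$ for all $v$ and $\omega>0$. Step 1 now gives $h_v\le\tau^{-2}$.

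*Step 3: the lower bound.* By Lemmas 1 and 2,
$$\tau I\preceq\Delta(A_v,a_{sv}e_v)\preceq|A_v|-A_v+a_{sv}I.$$
The matrix $A_v$ has trace zero, so it has a nonnegative eigenvalue. Thus $a_{sv}\ge\tau$, and $h_v=a_{sv}/h_s\ge\tau^3$. ∎

**Proof of Theorem 3.** Give each unreachable state the loop weight $-1$ and no other weights. Such states have cost $1/2$, so we may assume that all states are reachable. We count loops as odd cycles.

*Step 1: reduction to a tree.* As in the proof of Theorem 2, the states are covered by disjoint cycles and by paths starting at inputs. Promote the input of each path that has an odd number of states. There are now at most $2n$ states, and they can be partitioned into *cells* that are edges or odd cycles. Choose such a partition with the fewest odd cycles.

Starting from the inputs, add the cells one at a time, joining each by a single edge to an earlier vertex. Reachability makes this possible. When an odd cycle is entered at a vertex $z$, omit one of its edges $\{z,w_z\}$, where $w_z=z$ for a loop.

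We obtain disjoint trees with one input each. Set all weights between different trees to zero. It suffices to treat one tree $T$, with input $u$ and $N\le2n$ states, together with its omitted edges. Put
$$\tau=1/\max\{3\Lambda(N),N,10\}.$$

*Step 2: the zero modes.* Let $Z$ be the set of entry vertices of the odd cycles in $T$. Let $\mathcal M$ consist of the edge cells and, in each odd cycle, the perfect matching of the path left by deleting $z$. Then $\mathcal M$ covers exactly the states outside $Z$. Write $|\mathcal M|=p$.

No $\mathcal M$-alternating path in $T-u$ that starts at $z\in Z$ meets another odd cycle. Otherwise, consider its segment from the last vertex in the cycle of $z$ to the first vertex in another odd cycle. The interior of this segment is a union of edge cells. The segment and the two cycles could then be repartitioned into edges, contrary to minimality. In particular, $\mathcal M$ has no augmenting path, so it is a maximum matching of $T-u$.

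Let $K$ be the $0/1$ adjacency matrix of $T-u$. For $z\in Z$, put $y^z_v=(-1)^j$ if there is an alternating path of length $2j\ge0$ from $z$ to $v$. Put $y^z_v=0$ otherwise.

A vertex adjacent to the support of $y^z$ has exactly two neighbors in it: its predecessor on the path from $z$, and its partner in $\mathcal M$. These carry opposite signs, so $Ky^z=0$. Moreover, $y^z_z=1$ and $\sigma_z:=y^z_{w_z}=\pm1$, while $y^z$ vanishes on the other odd cycles.

Define
$$F=\tfrac12\sum_{z\in Z}\sigma_z\big(e_ze_{w_z}^\top+e_{w_z}e_z^\top\big).$$
This matrix is supported on the omitted edges, and $\|F\|\le1$. The vectors $y^z$ span a space of dimension $N-2p$. For $y_0=\sum_zt_zy^z$,
$$y_0^\top Fy_0=\sum_zt_z^2\ge\|y_0\|^2/N^2\ge\tau^2\|y_0\|^2 .\tag{6}$$

*Step 3: the weights.* If $p=0$, all states have loops, and we take $A=-I$ and $b=0$. Assume now that $p\ge1$.

Among the maximum matchings of $T-u$, choose one that minimizes the total depth of the covered vertices. Every uncovered state is then a leaf. Indeed, a child of an uncovered state would be matched to a grandchild, and exchanging the two edges would lower the total depth.

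Deleting the uncovered leaves gives a tree $T'$ with $2p$ perfectly matched states. Let $(A',b')$ be the pair that Lemma 4 provides on $T'$. By Lemma 5, its vertex scalings satisfy $\tau^3\le h_v\le\tau^{-2}$.

Put $h_v=\tau^{10}$ on the deleted leaves, and let $D=\operatorname{diag}(h_v)$ over the states. Define
$$A=D(K-\tau^{11}F)D,\qquad b=(b',0),\qquad A_0=A'\oplus0 .$$
The pair $(A,b)$ respects the pattern. The entries of $DKD-A_0$ are at most $\tau^8$, so
$$\|A-A_0\|\le N\tau^8+\tau^7\le\eta:=2\tau^7 .\tag{7}$$

*Step 4: the spectrum of $A$.* Let $K'$ be the adjacency matrix of $T'-u$. A forest has at most one perfect matching, so every minor of its biadjacency matrix is $0$ or $\pm1$. Since $T'-u$ has a perfect matching, $K'$ is invertible and its inverse has entries in $\{0,\pm1\}$. Its spectrum is symmetric, so it has $p$ eigenvalues at most $-1/N\le-\tau$.

Let $y_-$ lie in the span of the corresponding eigenvectors, extended by zeros. Let $y_0$ be as in (6), and put $y=y_-+y_0$. Then $y^\top Ky\le-\tau\|y_-\|^2$, and
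$$y^\top Fy\ge\tau^2\|y_0\|^2-2\|y_0\|\|y_-\|-\|y_-\|^2\ge\tfrac12\tau^2\|y_0\|^2-3\tau^{-2}\|y_-\|^2 .$$
Since $\tau\le1/10$, we obtain
$$y^\top(K-\tau^{11}F)y\le-\tfrac12\tau^{13}\big(\|y_-\|^2+\|y_0\|^2\big)\le-\tau^{14}\|y\|^2 .$$
The first inequality also shows that these vectors $y$ form a space of dimension $N-p$.

Substitute $y=Dx$ and use $D\succeq\tau^{10}I$. It follows that $A$ has $N-p$ eigenvalues at most $-\tau^{34}$. By (7) and Weyl's inequality, its other $p$ eigenvalues are at least $\tau-\eta\ge\tau/2$.

*Step 5: the cost.* Let $\Delta=\Delta(A,b)$ and $\Delta_0=\Delta(A_0,b)=\Delta(A',b')\oplus0$. By (7), $\|A^2-A_0^2\|\le3\eta$. Hence
$$\|\Delta-\Delta_0\|\le\eta+\sqrt{3\eta}\le3\sqrt\eta .$$
Let $\xi$ be a unit eigenvector of $\Delta$ for its least eigenvalue $\mu$. We claim that $\mu\ge\tau^{34}$. This is clear if $\mu\ge\sqrt\eta$, so assume otherwise.

The restriction $\xi'$ of $\xi$ to $T'$ then satisfies $\tau\|\xi'\|\le\|\Delta_0\xi\|\le4\sqrt\eta$. Thus $\|A\xi\|\le\|\xi'\|+\eta\le5\sqrt\eta/\tau$. By Step 4, the component of $\xi$ in the positive spectral subspace of $A$ has norm at most $10\sqrt\eta/\tau^2\le1/2$. Therefore, by (2),
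$$\mu\ge\xi^\top(|A|-A)\xi\ge2\tau^{34}\cdot\tfrac34\ge\tau^{34}.$$

The pair $(A/2,b/2)$ is normalized and has cost at most $2\tau^{-34}$. This proves the upper bound. The matching lower bound on the order of the exponent follows from Theorem 2, applied to a path driven at one end. ∎
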